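# Exact convergence rates for asynchronous robust network localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that localizes itself from outlier-contaminated ranges pays for each iteration with a broadcast, so the speed of its algorithm matters. Soares and Gomes showed that asyncSTRONG, their asynchronous method for the convex Huber relaxation, converges with probability one, but gave no rate. We determine its worst-case rate. On every network with $n\ge2$ sensors, after $t$ activations the optimality gap is $O(t^{-1-1/(2^{n-1}-1)})$ and the distance to the solution set is $O(t^{-1/(2^{n+1}-4)})$, almost surely and in expectation. A noiseless network with three anchors attains both exponents. On a given network the rate is controlled by an integer $\kappa\le n$, which we call the depth. For gradient and proximal updates, and for exact nearest-point updates under a geometric condition, we also classify individual runs. Almost every run converges to a minimizer, either linearly or with gap $\Theta(t^{-2^J/(2^J-1)})$ for an integer $1\le J\le\kappa$.

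**Keywords:** distributed localization, Huber function, asynchronous algorithms, block coordinate minimization, error bounds, lower bounds

## 1. Introduction

The Huber loss limits the influence of faulty ranges on a position estimate. Its convex relaxation can be minimized without coordination: a random sensor wakes, solves a small problem, and broadcasts the result. Soares and Gomes [1, Theorem 3] state that this process approaches the solution set almost surely. Their bound on the expected number of iterations [1, Theorem 4] has an unspecified dependence on the accuracy. We find that dependence, with matching upper and lower bounds, and identify the geometry responsible for slow convergence.

### 1.1. Related work

The relaxation appears in Yousefi *et al.* [2] and in [1]. Its quadratic version was studied by Soares *et al.* [3], who obtained an $O(1/\epsilon)$ iteration bound for a variant with gradient steps. This agrees with the general $O(1/t)$ rate for randomized coordinate descent, due to Nesterov [4] and Richtárik and Takáč [5]. Salzo and Villa [6] obtain $o(1/t)$ for forward-backward steps.

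Faster upper bounds follow from an error bound or a Łojasiewicz inequality, as in Attouch and Bolte [7]. Randomized versions are given by Chorobura and Necoara [8] and, with almost sure rates, by Yang *et al.* [9]. These results take the exponent of the inequality as an input. Our descent recursion and our path-length estimate adapt standard arguments from this line of work.

Error bounds with exponents $2^{-j}$ go back to Wang and Pang [10] for convex quadratic inequalities and to Sturm [11] for matrix inequalities. Our depth is a variant of their singularity degree. Lemma 10 uses their reduction technique, and our chain network is a geometric version of the nested-squares examples from that literature. Connelly and Gortler [12] use a related reduction for frameworks. Recently, Yi *et al.* [13] obtained the exponent $2^{-\min\{M,N\}}$ for $M$ convex quadratic inequalities in $N$ unknowns. For $n$ sensors in $\mathbb R^p$, this and Lemma 9 below lead to a gap of order $t^{-1-1/(2^{pn}-1)}$. That is the best guarantee in terms of $n$ that we could extract from earlier results. A sharp error bound alone would not settle the question, because exact local minimization beats the worst-case rate that it predicts.

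Exact rates are known for some deterministic dynamics. Ochiai *et al.* [14] treat alternating projections, Choi and Hung [15] treat analytic gradient flows, and Ghisi *et al.* [16] prove a slow–fast alternative for parabolic equations. Our classification is in the same spirit, for a random process and a cost that is not twice differentiable.

### 1.2. Contributions

1. We find the **exact worst-case rate of asyncSTRONG** for each number of sensors, for the cost, the distance to the solution set, and the expected iteration count (Theorem 7).
2. We give a **rate for each network** in terms of its depth (Theorem 6). The depth also determines the growth exponent of the cost exactly (Proposition 3).
3. We prove an **almost sure classification of rates**, with two-sided bounds along each run, for a class of update rules that we call damped (Theorem 8).

The upper bounds need only the connectivity assumption of [1].

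## 2. Robust convex cost

The sensors $\mathcal V=\{1,\dots,n\}$ are the vertices of a simple graph $\mathcal G$ and have unknown positions $x_i\in\mathbb R^p$, with $p\ge2$. Anchors have known positions $a_k$. Let $\mathcal M$ be the set of measurements, one for each edge and one for each measured sensor–anchor pair. For $e\in\mathcal M$ write $u_e(x)=x_i-x_l$ or $u_e(x)=x_i-a_k$, accordingly, and let $B_e$ be the linear part of $u_e$.

Each measurement has a range $d_e\ge0$, a Huber radius $D_e>0$ and a weight $c_e>0$. Let $h_D(s)=s^2$ for $|s|\le D$ and $h_D(s)=2D|s|-D^2$ otherwise. The cost is
$$
f(x)=\sum_{e\in\mathcal M}c_e\,g_e(u_e(x)),\qquad g_e(u)=\tfrac12h_{D_e}\big((\|u\|-d_e)_+\big).\tag{1}
$$
Unit weights give the cost of [1]. Each $g_e$ is convex and has the 1-Lipschitz gradient
$$
\nabla g_e(u)=\min\{(\|u\|-d_e)_+,D_e\}\,\frac{u}{\|u\|},\qquad\nabla g_e(0)=0 .
$$
We write $L$ for a Lipschitz constant of $\nabla f$. The following assumption is in force throughout.

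**Assumption 1.** The graph $\mathcal G$ is connected and some sensor measures an anchor.

Then $f$ is coercive, so its set of minimizers $\mathcal X^\star$ is nonempty, compact and convex. We put
$$
\Delta(x)=f(x)-\min f,\qquad r(x)=\operatorname{dist}(x,\mathcal X^\star).
$$

## 3. Depth of a network

### 3.1. The solution set

Take a minimizer $\hat x$ and call $\lambda_e=\nabla g_e(u_e(\hat x))$ the *force* on $e$. The forces balance, that is, $\sum_ec_eB_e^\top\lambda_e=0$. Therefore
$$
\Delta(x)=\sum_ec_e\beta_e(u_e(x)),\qquad \beta_e(u)=g_e(u)-g_e(u_e(\hat x))-\langle\lambda_e,u-u_e(\hat x)\rangle .\tag{2}
$$
The function $\beta_e$ is nonnegative and vanishes exactly on $C_e=\{u:\nabla g_e(u)=\lambda_e\}$. Thus $\mathcal X^\star=\{x:u_e(x)\in C_e\text{ for all }e\}$, and the forces do not depend on $\hat x$. There are three kinds of measurement.

- A *cable* has $\lambda_e=0$ and $d_e>0$. Here $C_e=\{u:\|u\|\le d_e\}$.
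- A *ray* has $\|\lambda_e\|=D_e$. Here $C_e=\{s\nu_e:s\ge d_e+D_e\}$, with $\nu_e=\lambda_e/D_e$.
- Every other measurement is a *pin*. Here $C_e$ is a single point.

Let $\mathcal P$ be the polyhedron on which $u_e(x)\in C_e$ for all rays and pins.

A cable is *taut* if $\|u_e\|=d_e$ throughout $\mathcal X^\star$, and *slack* otherwise. By averaging minimizers, we fix $x^\circ\in\mathcal X^\star$ with $\|u_e(x^\circ)\|<d_e$ for every slack cable. For a taut cable, strict convexity of the ball shows that $u_e$ has a constant value $d_e\nu_e$ on $\mathcal X^\star$, where $\|\nu_e\|=1$. With $\ell_e(x)=\langle\nu_e,u_e(x)\rangle-d_e$ we have
$$
\|u_e(x)\|^2-d_e^2=2d_e\ell_e(x)+\|u_e(x)-d_e\nu_e\|^2 .\tag{3}
$$

### 3.2. Definition and properties

We linearize the taut cables, freeze those that cannot be shortened to first order, and repeat.

**Definition 2.** Let $T_0=\varnothing$ and $Q_0=\{x\in\mathcal P:\ell_e(x)\le0\text{ for all taut }e\}$. For $j\ge1$ let
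$$
T_j=\{e\text{ taut}:\ell_e=0\text{ on }Q_{j-1}\},\qquad Q_j=\{x\in Q_0:u_e(x)=d_e\nu_e\text{ for all }e\in T_j\}.
$$
The sets $T_j$ increase. The polyhedra $Q_j$ decrease and contain $\mathcal X^\star$. The *depth* $\kappa$ is the least $j\ge0$ with $Q_{j+1}=Q_j$.

Two sequences of exponents will recur:
$$
\theta_j=2^{-j-1},\qquad b_j=1-2^{-j}=1-2\theta_j .
$$

**Proposition 3** (Properties of the depth).

1. $\kappa\le n$.
2. On each bounded set, $r(x)\le C\Delta(x)^{\theta_\kappa}$ for some $C$. No larger exponent has this property.
3. Fix all data except the ranges. The range vectors with depth at least $j$ form a semialgebraic set of codimension at least $j$.

All propositions and theorems are proved in Appendix A.

## 4. Asynchronous algorithm

Start from a fixed $x^0$. At step $t+1$ a sensor $\chi_{t+1}$ is drawn independently of the history $\mathcal F_t$, with $\mathbb P(\chi_{t+1}=i)=P_i>0$. Only that sensor changes its position. Write
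$$
P_{\min}=\min_iP_i,\qquad\Delta_t=\Delta(x^t),\qquad r_t=r(x^t),\qquad\delta_t=\Delta_t-\Delta_{t+1},
$$
and let $K_\epsilon=\min\{t:\Delta_t\le\epsilon\}$.

*Exact updates.* An *exact* rule minimizes $f$ over the position of the awake sensor. Ties may be broken in any measurable way that does not use future activations. The *nearest-point* rule is the exact rule that chooses the minimizer closest to the current position.

The exact rules are the asyncSTRONG method. In [1] the state $z^t$ also contains auxiliary variables, which always equal the projections of the vectors $u_e(x^t)$ onto the balls of radius $d_e$. Hence, in the notation of [1], $F(z^t)-F^\star=\Delta_t$ and $r_t\le \mathrm d_{\mathcal Z^\star}(z^t)\le Cr_t$. The local problem as printed in [1] halves the inter-sensor terms, so it corresponds to $c_e=1/2$ on edges, whereas $F$ corresponds to $c_e=1$. Allowing general weights covers both versions.

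*Other local solvers.* We also treat sensors that do less work per activation.

**Definition 4.** A rule is *admissible* if $\delta_t\ge\gamma\|\nabla_{\chi_{t+1}}f(x^t)\|^2$ for a constant $\gamma>0$. It is *damped* if, in addition, there are constants $\Gamma,\eta_0>0$ such that $\|x^{t+1}-x^t\|\le\Gamma\sqrt{\delta_t}$ whenever $\Delta_t\le\eta_0$.

By the descent lemma, exact rules are admissible with $\gamma=1/(2L)$. A fixed number of local gradient steps of size $1/L$ is damped. So is local minimization with a fixed quadratic proximal term. The next condition says, in the plane, that no sensor without pins lies between two of its active neighbors.

**Proposition 5.** Call a neighboring sensor or anchor *active* at $x$ if its measurement has $\|u_e(x)\|\ge d_e$. Suppose that at no minimizer does a sensor without pins lie in the convex hull of $p$ or fewer of its active neighbors. Then the nearest-point rule is damped.

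## 5. Convergence analysis

Constants may depend on the network, the probabilities $P_i$, the rule and $x^0$. In statements about a single run, the constants in $O$ and $\Theta$ may also depend on the run.

### 5.1. Upper bounds and the worst case

**Theorem 6** (Rate on a given network). Let $j=\kappa$ for an admissible rule, or $j=\min\{\kappa,n-1\}$ for an exact rule. There are $c,C>0$ such that, for every $t\ge1$, with probability at least $1-e^{-P_{\min}^2t/8}$,
$$
\Delta_t\le\begin{cases}Ce^{-ct}&\text{if }j=0,\\ Ct^{-2^j/(2^j-1)}&\text{if }j\ge1.\end{cases}
$$
The same orders hold almost surely and in expectation. Moreover, $\mathbb E[K_\epsilon]=O(\log(1/\epsilon))$ if $j=0$, and $\mathbb E[K_\epsilon]=O(\epsilon^{-b_j})$ if $j\ge1$.

Our main result is that the resulting bound in terms of $n$ is exact.

**Theorem 7** (Exact worst-case rate). Let $n\ge2$.

1. For every network with $n$ sensors, every exact rule and every $x^0$,
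$$
\Delta_t=O\big(t^{-1-\frac1{2^{n-1}-1}}\big),\qquad r_t=O\big(t^{-\frac1{2^{n+1}-4}}\big),\tag{4}
$$
almost surely and in expectation. Also $\mathbb E[K_\epsilon]=O(\epsilon^{-1+2^{1-n}})$.
2. There is a network with $n$ sensors, three anchors and positive noiseless ranges with the following property. For any weights, Huber radii, probabilities $P_i$ and $q\in(0,1)$, there is a nonempty open set of starting points from which the nearest-point rule satisfies (4) with $\Theta$ in place of $O$, with probability at least $q$. From these points the orders of $\mathbb E[\Delta_t]$, $\mathbb E[r_t]$ and $\mathbb E[K_\epsilon]$ in part 1 are also attained.
3. There is a noiseless network, with one zero range, for which the assertions of part 2 about $\Delta_t$ and $K_\epsilon$ hold for every exact rule.

By part 3, no way of breaking ties improves the worst-case exponent of the cost.

### 5.2. The rate of a single run

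**Theorem 8** (Classification of rates). For a damped rule, almost surely $x^t$ converges to a point $x^\infty\in\mathcal X^\star$, and there is a random integer $J\in\{0,\dots,\kappa\}$ such that:

1. if $J=0$, then $\Delta_t$ and $\|x^t-x^\infty\|$ are $O(e^{-ct})$ for some $c>0$;
2. if $J\ge1$, then
$$
\Delta_t=\Theta\big(t^{-2^J/(2^J-1)}\big),\qquad\|x^t-x^\infty\|=\Theta\big(t^{-1/(2^{J+1}-2)}\big).
$$

For each $q\in(0,1)$ there is a nonempty open set of starting points from which $\mathbb P(J=\kappa)\ge q$.

Thus a run that is not linearly convergent has a gap of order $t^{-2}$, $t^{-4/3}$, $t^{-8/7}$, and so on. Intermediate rates have probability zero.

## 6. Example networks

*The chain.* Take three non-collinear anchors $a_0,a_1,a_2$. Put $a^{(l)}=a_1$ for odd $l$ and $a^{(l)}=a_2$ for even $l$. Define
$$
x_0^\circ=a_0,\qquad x_l^\circ=\tfrac12\big(x_{l-1}^\circ+a^{(l)}\big),\qquad x_l^\circ-x_{l-1}^\circ=d_lw_l,\quad d_l>0,\quad\|w_l\|=1 .
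$$
Sensor $l\le n$ measures the range $d_l$ to $a^{(l)}$ and to its predecessor, which is $a_0$ when $l=1$. No $x_l^\circ$ lies on the line through $a_1$ and $a_2$, so $w_l$ and $w_{l+1}$ are linearly independent.

The minimum of $f$ is zero. At a minimizer each sensor in turn lies in two tangent balls, so $x^\circ$ is the only minimizer and all measurements are taut cables. With $v=x-x^\circ$ and $v_0=0$, the polyhedron $Q_0$ is given by $0\le\langle w_l,v_l\rangle\le\langle w_l,v_{l-1}\rangle$ for all $l$. We claim that
$$
Q_j=\{x\in Q_0:v_1=\dots=v_j=0\},\qquad0\le j\le n.\tag{5}
$$
Suppose this holds for some $j<n$. Then $\langle w_{j+1},v_{j+1}\rangle=0$ on $Q_j$, so the two measurements of each sensor $l\le j+1$ belong to $T_{j+1}$. Choose $v$ with $v_1=\dots=v_j=0$ and
$$
\langle w_{j+1},v_{j+1}\rangle=0,\qquad\langle w_l,v_l\rangle=1\ \ (l>j+1),\qquad\langle w_{l+1},v_l\rangle=2\ \ (l\ge j+1).
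$$
This point of $Q_j$ makes all later inequalities strict and has $v_{j+1}\neq0$. So (5) holds for $j+1$, and $Q_{j+1}\ne Q_j$. The chain therefore has depth $n$.

By Theorems 6 and 8, the worst-case gap of gradient or proximal updates is exactly of order $t^{-1-1/(2^n-1)}$. Comparing with (4), exact local minimization improves the worst-case exponent by the equivalent of one sensor.

*The triangle.* In the plane, place three mutually adjacent sensors at the vertices of an equilateral triangle centered at the origin. Let sensor $i$ measure an anchor at $2x_i^\circ$, and take noiseless ranges. The linearized elongations satisfy $\sum_{\rm sides}\ell_e+\sqrt3\sum_{\rm anchors}\ell_e=0$ identically. Hence all six cables are taut and belong to $T_1$, and $Q_1=\{x^\circ\}$. An infinitesimal rotation shows that $Q_0\ne Q_1$, so $\kappa=1$. Proposition 5 applies. Almost every run of the nearest-point rule therefore converges linearly or has gap $\Theta(t^{-2})$.

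## 7. Discussion and conclusions

We have replaced the qualitative convergence theorem of [1] by the exact worst-case rate for every network size, and classified the runs of damped rules. By Proposition 3, sublinear convergence requires a coincidence among the ranges, and each further level of depth requires another. In particular, ranges with a joint density give linear convergence with probability one.

The results concern exponents, and their constants are not uniform over networks. For exact rules on a particular network outside the scope of Proposition 5, Theorem 6 is only an upper bound. As in [1], broadcasts are assumed to arrive before the next activation.

## Appendix A. Proofs

### A.1. Definitions

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Such estimates are uniform on bounded sets. All runs stay in their initial sublevel set, which is compact.

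We use two standard facts. First, a convex function $\phi$ with $L_\phi$-Lipschitz gradient satisfies [17, Theorem 2.1.5]
$$
\frac{\|\nabla\phi(u)-\nabla\phi(u')\|^2}{2L_\phi}\le\phi(u)-\phi(u')-\langle\nabla\phi(u'),u-u'\rangle\le\frac{L_\phi}2\|u-u'\|^2 .\tag{A.1}
$$
Second, by Hoffman's bound [18], the distance to the solution set of a fixed feasible system of linear equations and inequalities is at most a constant times the largest violation.

Define the convex sets
$$
Y_j=\{x\in Q_j:\|u_e(x)\|\le d_e\text{ for all slack cables }e\}.
$$
For an exact rule, let $\bar\delta(x)$ be the largest decrease of $f$ that a single sensor can achieve at $x$. For other admissible rules let $\bar\delta(x)=\gamma\max_i\|\nabla_if(x)\|^2$. Let $i_t$ be the first sensor attaining the maximum at $x^t$. Then $\delta_t\ge\bar\delta(x^t)$ when $\chi_{t+1}=i_t$, and
$$
\bar\delta(x)\gtrsim\|\nabla f(x)\|^2,\qquad\mathbb E[\delta_t\mid\mathcal F_t]\ge P_{\min}\bar\delta(x^t).\tag{A.2}
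$$

### A.2. Auxiliary Lemmas

Lemmas 9–13 describe the geometry of the cost. Lemmas 14 and 15 turn it into upper and lower bounds on random runs.

**Lemma 9** (Growth of the terms). $\Delta(x)\asymp\sum_e\operatorname{dist}^2(u_e(x),C_e)$.

*Proof.* By (2), it suffices to treat each $\beta_e$. The upper bound follows from (A.1). If $\lambda_e=0$, then $\beta_e(u)=\frac12h_{D_e}(\operatorname{dist}(u,C_e))$, which gives the lower bound. Otherwise put $\nu=\lambda_e/\|\lambda_e\|$. Since $g_e$ is radial,
$$
\beta_e(u)=\beta_e(\|u\|\nu)+\|\lambda_e\|\big(\|u\|-\langle\nu,u\rangle\big),\qquad 2\|u\|\big(\|u\|-\langle\nu,u\rangle\big)=\big\|u-\|u\|\nu\big\|^2 .\tag{A.3}
$$
The convex function $s\mapsto\beta_e(s\nu)$ vanishes exactly on $I=\{s:s\nu\in C_e\}$, and it equals $\frac12\operatorname{dist}^2(s,I)$ near $I$. So $\beta_e(u)\gtrsim\operatorname{dist}^2(\|u\|\nu,C_e)+\|u-\|u\|\nu\|^2\gtrsim\operatorname{dist}^2(u,C_e)$. ∎

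**Lemma 10** (Error bounds). Let $0\le j\le\kappa$.

1. Some $\bar x^j\in Y_j$ has $\|u_e(\bar x^j)\|<d_e$ for all taut $e\notin T_{j+1}$.
2. $Y_\kappa=\mathcal X^\star$.
3. $\operatorname{dist}(x,Y_j)\lesssim\Delta(x)^{\theta_j}$.
4. $\|\nabla f(x)\|^2\gtrsim\Delta(x)^{1+b_\kappa}$.

*Proof.* 1. By averaging, choose $y\in Q_j$ with $\ell_e(y)<0$ for all taut $e\notin T_{j+1}$. By (3), the point $x^\circ+s(y-x^\circ)$ works for small $s>0$.

2\. Since $Q_\kappa=Q_{\kappa+1}$, the point $\bar x^\kappa$ satisfies every constraint $u_e\in C_e$ and is a minimizer. Hence no taut cable lies outside $T_{\kappa+1}$. It follows that $Y_\kappa\subseteq\mathcal X^\star$, and the reverse inclusion is clear.

3\. We have $\ell_e(x)\le\|u_e(x)\|-d_e$. By Lemma 9, $x$ violates the constraints of $Q_0$ by $O(\Delta^{1/2})$, so Hoffman's bound gives $\operatorname{dist}(x,Q_0)\lesssim\Delta^{\theta_0}$.

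Suppose that $\operatorname{dist}(x,Q_{j-1})\lesssim\Delta^{\theta_{j-1}}$. For $e\in T_j$ we get $|\ell_e(x)|\lesssim\Delta^{\theta_{j-1}}$, and then (3) gives $\|u_e(x)-d_e\nu_e\|^2\lesssim\Delta^{\theta_{j-1}}$. Hoffman's bound yields $\operatorname{dist}(x,Q_j)\lesssim\Delta^{\theta_j}$.

At the projection $y$ of $x$ onto $Q_j$, the slack cables exceed their ranges by at most some $\zeta$ with $0\le\zeta\lesssim\Delta^{\theta_j}$. At $x^\circ$ they have a fixed margin $\mu>0$. Thus $(\mu y+\zeta x^\circ)/(\mu+\zeta)$ lies in $Y_j$, within $O(\zeta)$ of $y$.

4\. By convexity and parts 2 and 3, $\Delta\le\|\nabla f\|\,r\lesssim\|\nabla f\|\Delta^{\theta_\kappa}$. ∎

**Lemma 11** (Valleys). Let $1\le j\le\kappa$.

1. If $y\in Y_{j-1}$ and $r(y)$ is small, some $y'$ satisfies $\|y'-y\|\lesssim r(y)^2$ and $\Delta(y')\lesssim r(y)^{1/\theta_j}$.
2. Fix a sufficiently small $\rho>0$. If $\Delta(x)$ is small and $r(x)\le\rho\Delta(x)^{\theta_j}$, then
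$$\|\nabla f(x)\|^2\gtrsim\Delta(x)^{2-4\theta_j}=\Delta(x)^{1+b_{j-1}}.$$
3. There are points with $\Delta>0$ arbitrarily small and $r\gtrsim\Delta^{\theta_\kappa}$.

*Proof.* 1. Let $\psi(y)=\max_{e\text{ taut}}(\|u_e(y)\|^2-d_e^2)_+$. On $Y_0$, (3) gives $\psi\lesssim r^2$, and Lemma 9 gives $\Delta\lesssim\psi^2$.

Suppose $y\in Y_l$ with $l\ge1$ and $\psi(y)$ small. Fix $\mu>0$ with $\mu\le d_e^2-\|u_e(\bar x^{l-1})\|^2$ for all taut $e\notin T_l$. Put
$$
s=\psi(y)/\mu,\qquad y^+=(1-s)y+s\bar x^{l-1}\in Y_{l-1}.
$$
By convexity, $\|u_e(y^+)\|\le d_e$ for taut $e\notin T_l$. For $e\in T_l$ we have $\ell_e(y^+)=0$ and $u_e(y^+)-d_e\nu_e=O(s)$. So (3) gives $\psi(y^+)\lesssim\psi(y)^2$, while $\|y^+-y\|\lesssim\psi(y)$.

Apply this step $j-1$ times, starting from $y\in Y_{j-1}$. We reach $y'\in Y_0$ with $\|y'-y\|\lesssim r(y)^2$ and $\psi(y')\lesssim r(y)^{2^j}$.

2\. Write $\Delta=\Delta(x)$ and let $y$ be the projection of $x$ onto $Y_{j-1}$. Lemma 10 gives $\|x-y\|\lesssim\Delta^{2\theta_j}$, so $r(y)\le2\rho\Delta^{\theta_j}$ for small $\Delta$. By part 1, some $y'$ has
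$$
\|x-y'\|\lesssim\Delta^{2\theta_j},\qquad\Delta(y')\le C(2\rho)^{1/\theta_j}\Delta ,
$$
with $C$ independent of $\rho$. For small $\rho$ we have $\Delta(y')\le\Delta/2$. Convexity then gives $\Delta/2\le\|\nabla f(x)\|\,\|x-y'\|$.

3\. Take $\hat y\in Q_{\kappa-1}\setminus Q_\kappa$. For small $s>0$, the point $y=x^\circ+s(\hat y-x^\circ)$ lies in $Y_{\kappa-1}$. Some taut cable has $u_e(\hat y)\ne d_e\nu_e$, so $r(y)\asymp s$. Part 1 gives $y'$ with $r(y')\asymp s$ and $0<\Delta(y')\lesssim s^{1/\theta_\kappa}$. ∎

**Lemma 12** (Maximal depth). We have $\kappa\le n$. If $\kappa=n$, there is a sensor $i$ such that $x_l=x_l^\circ$ for all $x\in Q_{n-1}$ and all $l\ne i$.

*Proof.* Regard the anchors as one vertex $0$, whose displacement is $v_0=0$. Let $V_j$ be the linear span of $Q_j-x^\circ$. Put vertices $i,l$ in the same *$j$-class* if $v_i=v_l$ for all $v\in V_j$.

Each cable of $T_j$ has both ends in one $j$-class. For $1\le j\le\kappa$, one of these cables joins different $(j-1)$-classes, since $Q_j\ne Q_{j-1}$. The number of classes thus drops at each level, and $\kappa\le n$.

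Now let $\kappa=n\ge2$, the case $n=1$ being trivial. The $0$-classes must be singletons, so there are no pins. Each level merges exactly two classes. Let
$$
U=\{v:B_ev\in\mathbb R\nu_e\text{ for every ray }e\}\supseteq V_0 .
$$

*Step 1: $U=\prod_iU_i$, where each $U_i$ is a line or $\mathbb R^p$.* Let $\mathcal R$ be the set of sensors incident to a ray, so that $U=W\times(\mathbb R^p)^{\mathcal V\setminus\mathcal R}$ for a subspace $W$. Exactly $|\mathcal R|$ merges join two classes that both meet $\mathcal R\cup\{0\}$. Each of them lowers the dimension of the projection of $V_j$ to $W$. Hence $\dim W\ge|\mathcal R|$.

Choose a linear functional $\phi$ on $\mathbb R^p$ with $\phi(\nu_e)\ne0$ for every ray. Only rays carry force, and the forces balance. So, at $x^\circ$, each $l\in\mathcal R$ is joined by rays to a neighbor with larger $\phi$ and to one with smaller $\phi$. Continuing, we obtain an ascending and a descending path of rays from $l$ to anchors. The two paths share no sensor other than $l$.

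If $v\in W$ and $\phi(v_m)=0$ at every vertex $m$ of one such path, then $B_ev=0$ along it, so $v_l=0$. The map $v\mapsto(\phi(v_l))_{l\in\mathcal R}$ is therefore injective on $W$, and hence bijective. The preimage of the $i$-th coordinate vector vanishes at each $l\ne i$, because one of the two paths from $l$ avoids $i$. These preimages form a basis of $W$, which proves Step 1.

*Step 2: Let $1\le j\le n$, and let $v\in U$ be constant on each $(j-1)$-class. If $\langle\nu_e,B_ev\rangle\le0$ for all $e\in T_j$, then equality holds for all $e\in T_j$.*

Take $y$ in the relative interior of $Q_{j-1}$. Measurements within a class, including those of $T_{j-1}$, are unaffected by $v$. For a ray between classes, $u_e$ is nonconstant on $Q_{j-1}$, so $u_e(y)$ is not the endpoint of $C_e$. Taut cables outside $T_j$ have $\ell_e(y)<0$. Hence $y+sv\in Q_{j-1}$ for small $s>0$, and the definition of $T_j$ gives the equalities.

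*Step 3: every merge involves the class of $0$.* Suppose not, and let $j$ be the first exception. It joins singletons $\{i\}$ and $\{l\}$ through a cable $e$. Since $\mathcal G$ is simple, all other cables of $T_j$ lie within the class of $0$.

For any $v\in U$ supported on $\{i,l\}$, Step 2 applies to $v$ or to $-v$. Thus $\nu_e$ is orthogonal to $U_i$ and $U_l$, and both are lines. Also $\ell_e=0$ on $Q_0$, so $j=1$ and $T_1=\{e\}$. The $1$-class $\{i,l\}$ does not contain $0$, so some $\tilde v\in V_1$ has $\tilde v_i=\tilde v_l=\omega\ne0$. Consequently $U_i=U_l=\mathbb R\omega$.

The set $S=T_2\setminus\{e\}$ is nonempty, and all its cables join the same two $1$-classes. We claim that $\nu_{e'}\perp\omega$ for each $e'\in S$ incident to $i$ or $l$. There are two cases in which such cables exist.

- The other class is $\{0\}$. Then the claim follows from $\langle\nu_{e'},B_{e'}\tilde v\rangle=0$.
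- The other class is a sensor $\{m\}$. Let $v_i=v_l=\omega$, with all other blocks zero. Since $\omega\perp\nu_e$, the numbers $d_{e'}\langle\nu_{e'},B_{e'}v\rangle$, for $e'\in S$, all equal $\langle x_i^\circ-x_m^\circ,\omega\rangle$. Step 2 with $j=2$, applied to $v$ or $-v$, shows that they vanish.

Given $x\in Q_0$, let $v$ be $x-x^\circ$ with blocks $i$ and $l$ replaced by zero. Then $v\in U$ is constant on $1$-classes and $B_ev=0$. By the claim, $\langle\nu_{e'},B_{e'}v\rangle=\ell_{e'}(x)\le0$ for $e'\in S$. Step 2 gives $\ell_{e'}(x)=0$. So $S\subseteq T_1$, a contradiction.

Each merge therefore adds one sensor to the class of $0$. At level $n-1$ only one sensor remains outside it. ∎

**Lemma 13** (Gain from exact updates). Consider an exact rule, a sensor $i$ and $0<\alpha\le1/2$. If $\Delta(y)\le\Delta(x)/2$ and $\|x_l-y_l\|\lesssim\Delta(x)^\alpha$ for all $l\ne i$, then $\bar\delta(x)\gtrsim\Delta(x)^{2-2\alpha}$.

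*Proof.* Let $x'$ result from an exact update of sensor $i$ at $x$. Since $\nabla_if(x')=0$, (A.1) gives $\|\nabla f(x')-\nabla f(x)\|^2\le2L\bar\delta(x)$. With (A.2), this yields $\|\nabla f(x')\|^2\lesssim\bar\delta(x)$. By convexity,
$$
\tfrac12\Delta(x)\le f(x)-f(y)\le\bar\delta(x)+\sum_{l\ne i}\langle\nabla_lf(x'),x_l-y_l\rangle\lesssim\sqrt{\bar\delta(x)}\,\Delta(x)^\alpha .
$$
The last step uses $\sqrt{\bar\delta}\le\Delta^{1/2}\lesssim\Delta^\alpha$. ∎

**Lemma 14** (Decay). Let $N_t=\#\{s<t:\chi_{s+1}=i_s\}$. Then
$$\mathbb P(N_t<P_{\min}t/2)\le e^{-P_{\min}^2t/8}.$$
Suppose a run has $\bar\delta(x^s)\ge c\Delta_s^{1+b}$ for all $s\ge t_0$, and that $N_t>t_0$. Then $\Delta_t\le(bc(N_t-t_0))^{-1/b}$ if $b>0$, and $\Delta_t\le\Delta_0e^{-c(N_t-t_0)}$ if $b=0$.

*Proof.* Each step is counted in $N_t$ with conditional probability at least $P_{\min}$, so the first claim is Azuma's inequality. For the second, assume $\Delta_t>0$. At each counted step $s\ge t_0$, convexity gives $\Delta_{s+1}^{-b}-\Delta_s^{-b}\ge b\Delta_s^{-b-1}\delta_s\ge bc$ if $b>0$. If $b=0$, we have $\Delta_{s+1}\le e^{-c}\Delta_s$. The other steps do not increase $\Delta$. ∎

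**Lemma 15** (Trapping). Let $j\ge1$ and $\theta=\theta_j$. Let $\sigma_t\ge0$ be adapted to $(\mathcal F_t)$, with $\sigma_t=0$ whenever $\Delta_t=0$. Suppose there are constants $\rho,\Gamma_1,\gamma_1,\eta_1>0$ such that, whenever $0<\Delta_t\le\eta_1$:

- (a) if $\sigma_t\ge\frac\rho2\Delta_t^\theta$, then $\sigma_t-\sigma_{t+1}\le\Gamma_1\sqrt{\delta_t}$;
- (b) if $\sigma_t<\rho\Delta_t^\theta$, then $\mathbb E[\delta_t\mid\mathcal F_t]\ge\gamma_1\Delta_t^{2-4\theta}$.

Call a time with $\Delta_t>0$ *slow* if $\sigma_t\ge\rho\Delta_t^\theta$, and *fast* otherwise. For each small $\eta>0$ there is an event $G_\eta$ of probability at least $1-C\eta^\theta$ with the following property. On $G_\eta$, if $t_0$ is slow and $\Delta_{t_0}\le\eta$, then
$$
\sigma_t\ge\tfrac\rho2\Delta_t^\theta>0\qquad\text{for all }t\ge t_0.\tag{A.4}
$$
If such a run also has $\sigma_t=O(\Delta_t^\theta)$, then $\liminf_tt^{1/b_j}\Delta_t>0$. The constant $C$ and the threshold for $\eta$ depend only on $j$ and the four constants above.

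*Proof.* Let $\Lambda(\eta)$ be the sum of $\sqrt{\delta_t}$ over fast times with $\Delta_t\le\eta$, where $\eta\le\eta_1$. At such a time, Jensen's inequality, (b), and concavity of $s\mapsto s^{2\theta}$ give
$$
\mathbb E\big[\sqrt{\delta_t}\mid\mathcal F_t\big]\le\frac{\mathbb E[\delta_t\mid\mathcal F_t]}{\sqrt{\gamma_1}\,\Delta_t^{1-2\theta}}\le\frac{\mathbb E[\Delta_t^{2\theta}-\Delta_{t+1}^{2\theta}\mid\mathcal F_t]}{2\theta\sqrt{\gamma_1}} .
$$
Since $\Delta_t$ is nonincreasing, summation gives $\mathbb E[\Lambda(\eta)]\le\eta^{2\theta}/(2\theta\sqrt{\gamma_1})$.

Let $G_\eta$ be the event that $\Gamma_1\Lambda(2^{-l}\eta)\le\frac\rho8(2^{-l}\eta)^\theta$ for all integers $l\ge0$. By Markov's inequality and a geometric sum, $\mathbb P(G_\eta)\ge1-C\eta^\theta$. Recall that $\theta\le1/4$. For small $\eta$, on $G_\eta$ we therefore have
$$
\Gamma_1\Lambda(\eta')\le\tfrac\rho4(\eta')^\theta\quad\text{and}\quad\Gamma_1\sqrt{\eta'}\le\tfrac\rho4(\eta')^\theta\qquad\text{for all }0<\eta'\le\eta.\tag{A.5}
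$$

We prove (A.4) by induction. Suppose it holds from $t_0$ to $t-1$, and let $s$ be the last slow time before $t$. The times strictly between $s$ and $t$ are fast, and (a) applies from $s$ to $t-1$. By (A.5),
$$
\sigma_t\ge\sigma_s-\Gamma_1\sqrt{\Delta_s}-\Gamma_1\Lambda(\Delta_s)\ge\tfrac\rho2\Delta_s^\theta>0 .
$$
Hence $\Delta_t>0$, and (A.4) holds at $t$.

Finally, suppose $\sigma_t\le A\Delta_t^\theta$ for $t\ge t_0$, with $A\ge\rho$. Put $M=(4A/\rho)^{1/\theta}$. It suffices to consider $t$ with $M\Delta_t\le\Delta_{t_0}$. Let $s\in[t_0,t)$ be the last time with $\Delta_s\ge M\Delta_t$. Then $\sigma_t\le\frac\rho4\Delta_s^\theta$. By (A.4), (a) and Cauchy–Schwarz,
$$
\tfrac\rho4\Delta_s^\theta\le\sigma_s-\sigma_t\le\Gamma_1\sqrt{t\Delta_s},\qquad\text{so}\qquad\Delta_s^{b_j}\ge\frac{\rho^2}{16\Gamma_1^2\,t}.
$$
Also $A\Delta_{s+1}^\theta\ge\sigma_s-\Gamma_1\sqrt{\Delta_s}\ge\frac\rho4\Delta_s^\theta$. Thus $\Delta_s\le M\Delta_{s+1}<M^2\Delta_t$, which gives the lower bound on $\Delta_t$. ∎

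### A.3. Propositions

*Proof of Proposition 3.* Part 1 is in Lemma 12. The bound in part 2 follows from Lemma 10. It is sharp by Lemma 11(3) if $\kappa\ge1$, and by $\Delta\le Lr^2/2$ if $\kappa=0$.

For part 3 we first show that
$$
x\in\mathcal P\ \text{ and }\ \|u_e(x)\|\le d_e\text{ for all }e\in T_j\quad\Longrightarrow\quad u_e(x)=d_e\nu_e\text{ for all }e\in T_j.\tag{A.6}
$$
By induction the conclusion holds on $T_{j-1}$. Also $\ell_e(x)\le0$ on $T_j$. Hence $(1-s)\bar x^{j-1}+sx\in Q_{j-1}$ for small $s>0$. So $\ell_e(x)=0$ on $T_j$, and (3) proves (A.6).

Let the *type* of a range vector consist of its set of cables, its depth, and the sets $T_1,\dots,T_\kappa$. There are finitely many types. Each defines a semialgebraic set of range vectors, by the Tarski–Seidenberg theorem [19]. Fix a type and choose $e_j\in T_j\setminus T_{j-1}$ for $1\le j\le\kappa$. Injective semialgebraic maps preserve dimension [19], so it suffices to show that deleting these $\kappa$ coordinates is injective on the type.

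Suppose $d\ne d'$ have this type and agree elsewhere. By force balance, $\mathcal P$ is the set of minimizers of the sum of the non-cable terms of (1), so it is the same for $d$ and $d'$. Let $j$ be the first index with $d_{e_j}\ne d'_{e_j}$, say $d'_{e_j}<d_{e_j}$. A minimizer for $d'$ then contradicts (A.6) for $d$. ∎

*Proof of Proposition 5.* Let sensor $i$ update $x$ to $x'$, with $\Delta(x)$ small, and suppose $v=x_i-x_i'\ne0$. Orient its measurements so that $u_e(x)=u_e(x')+v$. Since $\nabla_if(x')=0$,
$$
\delta_t=\sum_{e\ni i}c_e\beta_e',\qquad\beta_e'=g_e(u_e(x))-g_e(u_e(x'))-\langle\nabla g_e(u_e(x')),v\rangle\ge0 .
$$
We must show that $\delta_t\gtrsim\|v\|^2$. If $i$ has a pin $e$, both $u_e(x)$ and $u_e(x')$ are near the point $C_e$. There $g_e$ has a positive definite Hessian, and we are done.

Otherwise, let $A$ be the set of measurements at $i$ that are active at $x'$. By the hypothesis and compactness of $\mathcal X^\star$, there is $\mu>0$ with the following property once $\Delta(x')$ is small. The unit vectors $\hat u_e=u_e(x')/\|u_e(x')\|$, $e\in A$, are defined, and every convex combination of at most $p$ of them has norm at least $\mu$. With $\tau_e=\|\nabla g_e(u_e(x'))\|$ we have $\sum_{e\in A}c_e\tau_e\hat u_e=0$.

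*Case 1: some $\tau_e\ge D_e/2$.* Balance along $\hat u_e$ gives $e'\in A$ with $\tau_{e'}\gtrsim1$ and $\langle\hat u_e,\hat u_{e'}\rangle<0$. Since $\|\hat u_e+\hat u_{e'}\|\ge2\mu$, the angle between their lines is bounded away from zero. The decomposition (A.3), taken at $x'$, gives $\beta'_e\gtrsim\tau_e\operatorname{dist}^2(v,\mathbb R\hat u_e)$, and likewise for $e'$. So $\beta_e'+\beta_{e'}'\gtrsim\|v\|^2$.

*Case 2: all $\tau_e<D_e/2$.* Let $H$ be the convex hull of the $\hat u_e$. By Carathéodory's theorem, each boundary point of $H$ is a convex combination of at most $p$ of them. So $H$ either contains or avoids the open ball of radius $\mu$ about $0$.

If $H$ contains this ball, some $e\in A$ has $\langle\hat u_e,v\rangle\ge\mu\|v\|$. If $H$ avoids it, balance forces all $\tau_e=0$, and $x_i'$ is the projection of $x_i$ onto an intersection of balls. As $0\notin H$, the Karush–Kuhn–Tucker conditions hold, and $v$ is a positive multiple of a point of $H$. Again some $e\in A$ has $\langle\hat u_e,v\rangle\ge\mu\|v\|$.

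For this $e$ we have $\|u_e(x)\|\ge\|u_e(x')\|+\mu\|v\|$. So $\|\nabla g_e\|$ differs by at least $\min\{\mu\|v\|,D_e/2\}\gtrsim\|v\|$ between the two points. By (A.1), $\beta_e'\gtrsim\|v\|^2$. ∎

### A.4. Theorems

*Proof of Theorem 6.* We claim that $\bar\delta\gtrsim\Delta^{1+b_j}$ on the initial sublevel set. For $j=\kappa$, this follows from Lemma 10(4) and (A.2).

In the remaining case the rule is exact, $\kappa=n$ and $j=n-1$. Lemmas 10 and 12 give a sensor $i$ with $\|x_l-x_l^\circ\|\lesssim\Delta(x)^{\theta_{n-1}}$ for all $l\ne i$. Lemma 13 with $y=x^\circ$ proves the claim.

Lemma 14 with $t_0=0$ now gives the probability bound. The almost sure bound follows by Borel–Cantelli, and the bound in expectation follows because $\Delta_t\le\Delta_0$. For the iteration count, use $\mathbb E[K_\epsilon]=\sum_{t\ge0}\mathbb P(\Delta_t>\epsilon)$. ∎

*Proof of Theorem 7.* **Part 1.** Use Theorem 6, with $j\le n-1$, and the bound $r\lesssim\Delta^{\theta_n}$. The exponents are
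$$
\frac1{b_{n-1}}=1+\frac1{2^{n-1}-1},\qquad\frac{\theta_n}{b_{n-1}}=\frac1{2^{n+1}-4}.
$$

**Part 2.** Take the chain of Section 6. Put $m=n-1$, $\theta=\theta_m$, $a=a^{(n)}$, $d=d_n$, $w=w_n$ and $v=x-x^\circ$. We apply Lemma 15 with $j=m$ and $\sigma(x)=(\langle w,v_n\rangle)_+$. By (5) and Lemma 10, and because $\langle w,v_n\rangle=0$ on $Q_m$,
$$
\|v_l\|\lesssim\Delta^{2\theta}\ (l<m),\qquad\|v_m\|\lesssim\Delta^\theta,\qquad\|v_n\|\lesssim\Delta^{\theta/2},\qquad\sigma\lesssim\Delta^\theta .\tag{A.7}
$$
We also have
$$
\|x_n-a\|^2-d^2=\|v_n\|^2-2d\langle w,v_n\rangle .\tag{A.8}
$$
Throughout, $\Delta$ is small. Let $\mathcal B_a$ and $\mathcal B_m$ be the closed balls of radius $d$ about $a$ and $x_m$.

*An invariant.* The nearest-point rule preserves the inequality $\|x_n-a\|\ge d$. Suppose instead that sensor $n$ moves from such a point to a point $x_n'$ in the interior of $\mathcal B_a$. The anchor term has zero gradient there, so by stationarity the other term does too. Thus $x_n'$ is the projection of $x_n$ onto $\mathcal B_a\cap\mathcal B_m$.

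The anchor constraint is inactive, so $x_n'$ is also the projection onto $\mathcal B_m$ and lies on the segment from $x_n$ to $x_m$. But $\langle x_n-a,x_m-x_n\rangle>0$ near $x^\circ$, so the distance to $a$ increases along that segment. This is a contradiction. We consider only runs that satisfy the invariant.

*Condition (a).* Fix any $\rho>0$, and suppose $\sigma\ge\frac\rho2\Delta^\theta$. Only an update of sensor $n$ changes $\sigma$. Since
$$\langle w,v_n-v_m\rangle\le\|x_n-x_m\|-d\lesssim\Delta^{1/2},$$
we have $\langle w,v_m\rangle\ge\frac\rho4\Delta^\theta$.

The midpoint $\bar\xi=x_n^\circ+v_m/2$ is at distance $\|dw-v_m/2\|$ from both $a$ and $x_m$. By (A.7), this distance equals $d-\mu$ with $\mu\gtrsim\Delta^\theta$. So the two balls intersect and the local minimum is zero.

Let $\zeta$ be the larger of the distances from $x_n$ to the two balls. Then $\zeta^2\lesssim\delta_t$. The point $(\mu x_n+\zeta\bar\xi)/(\mu+\zeta)$ lies in both balls, so the new position satisfies
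$$
\|x_n'-x_n\|\le\frac\zeta\mu\|x_n-\bar\xi\|\lesssim\zeta\Delta^{-\theta/2}.
$$
The expression (A.8) is nonnegative at $x_n$ and nonpositive at $x_n'$. Therefore
$$
2d(\sigma_t-\sigma_{t+1})\le\|v_n\|^2-\|x_n'-x_n^\circ\|^2\le2\|v_n\|\,\|x_n'-x_n\|\lesssim\zeta\lesssim\sqrt{\delta_t}.
$$

*Comparison points.* Let $\xi\in\mathcal B_a$, with $s=\langle w,\xi-x_n^\circ\rangle$ small. By (A.8), $\|\xi-x_n^\circ\|^2\le2ds$. Hence $s\ge0$ and $\|\xi-x_m^\circ\|^2\le d^2+4ds$.

Fix $\omega\perp w_m$ with $\langle w,\omega\rangle=3$. In the chain formed by the first $m$ sensors, moving sensor $m$ by $s\omega$ gives a point of $Y_{m-1}$. Lemma 11(1) for that chain provides positions
$$
y_l=x_l^\circ+O(s^2)\ \ (l<m),\qquad y_m=x_m^\circ+s\omega+O(s^2),
$$
whose cost is $O(s^{1/\theta})$. Moreover,
$$\|\xi-y_m\|^2\le d^2+4ds-6ds+O(s^{3/2})\le d^2 .$$
Setting $y_n=\xi$ therefore adds no cost, and $\Delta(y)\le C_0s^{1/\theta}$ for a constant $C_0$. We now fix $\rho$ so that $C_0(2\rho)^{1/\theta}\le1/2$.

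*Condition (b).* Suppose $\sigma<\rho\Delta^\theta$, and let $\xi$ be the projection of $x_n$ onto $\mathcal B_a$. Then $\|\xi-x_n\|\lesssim\Delta^{1/2}$, so $s\le2\rho\Delta^\theta$. The comparison point has $\Delta(y)\le\Delta/2$. By (A.7), $\|x_l-y_l\|\lesssim\Delta^{2\theta}$ for all $l\ne m$. Lemma 13 with $i=m$ and $\alpha=2\theta$, together with (A.2), gives (b).

*Conclusion.* Choose $\eta$ small enough that $1-C\eta^\theta\ge q$ in Lemma 15. Start in the open set
$$
\{x:\ \Delta(x)<\eta,\ \ \sigma(x)>\rho\Delta(x)^\theta,\ \ \|x_n-a\|>d\}.
$$
This set is nonempty: take the comparison point for some $\xi\ne x_n^\circ$ on the boundary of $\mathcal B_a$ close to $x_n^\circ$, and move $\xi$ slightly outward.

Time $0$ is slow. On $G_\eta$, Lemma 15 and (A.7) give $\liminf_tt^{1/b_m}\Delta_t>0$. The invariant, (A.8) and (A.4) give $r_t^2\ge2d\sigma_t\ge d\rho\Delta_t^\theta$. These lower bounds match (4). On the same event $\liminf_{\epsilon\to0}\epsilon^{b_m}K_\epsilon>0$. Fatou's lemma gives the three lower bounds in expectation.

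**Part 3.** Take the chain with $m=n-1$ sensors, and add a sensor $n$ whose only measurement is the range zero to sensor $m$. This measurement is a pin. It adds the equation $x_n=x_m$ to each $Q_j$, so the depth is $m$. Put $\theta=\theta_m$ and $\sigma=\|v_n\|$. Lemmas 9 and 10 give
$$
\sigma\le r\lesssim\Delta^\theta,\qquad r\lesssim\sigma+\Delta^{2\theta}.\tag{A.9}
$$
Under any exact rule, sensor $n$ jumps to $x_m$ when it wakes, and $\delta_t\gtrsim\|x_n-x_m\|^2$. This gives (a). For small $\rho$, condition (b) follows from (A.9), Lemma 11(2) and (A.2).

By (A.9), the points of Lemma 11(3) have $\sigma\gtrsim\Delta^\theta$. So, for small $\rho$, the open set $\{\Delta<\eta,\ \sigma>\rho\Delta^\theta\}$ is nonempty for every $\eta>0$. Lemma 15 and Fatou's lemma conclude the proof as in part 2. None of the constants depends on how ties are broken. ∎

*Proof of Theorem 8.* For each $1\le j\le\kappa$, apply Lemma 15 with $\sigma_t=r_t$ and a small constant $\rho_j$. Condition (a) holds because the rule is damped. Condition (b) follows from Lemma 11(2) and (A.2).

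Almost surely $\Delta_t\to0$, and $N_t\ge P_{\min}t/2$ for all large $t$. Almost surely, for each $j$, the run also lies in the corresponding $G_\eta$ for some $\eta$ in a fixed sequence tending to zero. Fix such a run. Let $J$ be the largest $j$ for which infinitely many times are slow, with $J=0$ if there is none.

For all large $t$ we have $\|\nabla f(x^t)\|^2\gtrsim\Delta_t^{1+b_J}$. This is Lemma 10(4) if $J=\kappa$, and Lemma 11(2) with $j=J+1$ otherwise.

If $J=0$, Lemma 14 gives $\Delta_t=O(e^{-ct})$. The steps eventually have length at most $\Gamma\sqrt{\Delta_t}$, so the iterates converge linearly too.

If $J\ge1$, Lemma 14 gives $\Delta_t=O(t^{-1/b_J})$. For small $\zeta$, there are thus $O(\zeta^{-b_J})$ times with $\zeta/2<\Delta_t\le\zeta$, and their decreases $\delta_t$ sum to at most $\zeta$. By Cauchy–Schwarz, these steps have total length $O(\zeta^{(1-b_J)/2})=O(\zeta^{\theta_J})$. Summing over dyadic values of $\zeta$ shows that $x^t$ converges to a minimizer $x^\infty$, with
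$$
r_t\le\|x^t-x^\infty\|=O(\Delta_t^{\theta_J}).
$$
There are slow times for $j=J$ with arbitrarily small gap, so both conclusions of Lemma 15 apply. They give $\Delta_t=\Theta(t^{-1/b_J})$ and $\|x^t-x^\infty\|=\Theta(\Delta_t^{\theta_J})$. These are the stated rates, since $\theta_J/b_J=1/(2^{J+1}-2)$.

The last assertion is trivial if $\kappa=0$. Otherwise, for small $\rho_\kappa$, Lemma 11(3) shows that the open set $\{\Delta<\eta,\ r>\rho_\kappa\Delta^{\theta_\kappa}\}$ is nonempty for every $\eta>0$. From this set time $0$ is slow for $j=\kappa$, and $r_t\lesssim\Delta_t^{\theta_\kappa}$ always holds. By Lemma 15, $\liminf_tt^{1/b_\kappa}\Delta_t>0$ with probability at least $1-C\eta^{\theta_\kappa}$. This excludes $J<\kappa$, and it remains to take $\eta$ small. ∎
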